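# Graph Reconstructability with Nearly Orthogonal Features from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of the source paper [S, Theorem 3] concerns its network GRNN with nearly orthogonal random features (NORF). It asserts that GRNN separates linked from unlinked pairs when $\epsilon=\|\mathbf w\|_1/2$ and $\delta<4/(13\|\mathbf w\|_1^2)$. For unrestricted weights this is false, already on a path with four nodes, so it cannot be proved as printed. The argument in [S] uses two unstated conditions on the weights. We state them, show that neither can be dropped, and prove the theorem under them with the original constants. The proof is one inequality and one line of arithmetic (Sections A.4 and A.5). It covers every case in which the original calculation is valid and gives an explicit decision threshold. The later sections are complements and are not used in that proof.

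## A Proofs

### A.1 Notations

Table 1: Symbols used in this paper.

| symbol | description | symbol | description |
|---|---|---|---|
| $G(V,E)$ | simple graph with $n$ nodes and at least one edge | $N(v_i)$ | neighbors of $v_i$ |
| $D_i$, $D$ | degree of $v_i$, largest degree | $d$ | feature dimension |
| $\mathbf x_i$ | unit feature vector of $v_i$ | $\mathbf h_i$ | embedding of $v_i$ after one layer |
| $w_{ij}$ | weight that $v_i$ gives to $v_j$ (zero if unlinked) | $\epsilon\ge 0$ | self-embedding weight |
| $s$ | upper bound on $\sum_j\lvert w_{ij}\rvert$ for all $i$ | $R$ | $1+\epsilon+s$ |
| $\delta$ | upper bound on $\lvert\mathbf x_p^\top\mathbf x_q\rvert$ for $p\neq q$ | $c_{ij}$ | value of $\mathbf h_i^\top\mathbf h_j$ for orthonormal features |

The number $s$ plays the role of $\|\mathbf w\|_1$. It may be the norm of the whole vector of node weights, or the largest norm over one neighborhood. Our results apply to both readings. A pair always consists of two distinct nodes.

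### A.2 Summary of Theoretical Results

Table 2: Conditions for reconstructability with NORF. Conditions (W1) and (W2) are defined in Section A.3.

| weights | $\epsilon$ | orthogonality | outcome |
|---|---|---|---|
| (W1), (W2), $s\ge2$ | $s/2$ | $\delta<\frac{4}{13s^2}$ | **holds (Theorem 1)** |
| node weights, (W1), (W2), $s<2$ | $s/2$ | $\delta<\frac{4}{13s^2}$ | holds (Proposition 2) |
| in $[\mu,1]$, $s\ge2$ | $\frac{2+s}{2\mu}-1$ | $\delta<\frac{4\mu^2}{13s^2}$ | holds (Corollary 2) |
| sum (GIN) | $D/2$ | $\delta<\frac{4}{13D^2}$ | holds (Corollary 3) |
| mean (GCN) | $0$ | $\delta<\frac1{8D}$ | holds (Corollary 3) |
| unrestricted | $s/2$ | $\delta<\frac{4}{13s^2}$ | fails (Propositions 3, 4) |

Corollary 1 recovers the dimension bound $O(s^4\log n)$. Proposition 5 shows that the constant $4/13$ in Theorem 1 is optimal.

### A.3 Detailed discussions

We use features as they are used in the proofs of [S]: they are unit vectors with $|\mathbf x_p^\top\mathbf x_q|\le\delta$ for $p\ne q$. We call such features *$\delta$-orthogonal*. Before its MLP, one GRNN layer computes

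$$\mathbf h_i=(1+\epsilon)\mathbf x_i+\sum_{v_j\in N(v_i)}w_{ij}\mathbf x_j=\sum_p m_{ip}\mathbf x_p,$$

where $m_{ii}=1+\epsilon$ and $m_{ip}=w_{ip}$ for $p\neq i$. The coefficient vector $\mathbf m_i$ therefore has $\|\mathbf m_i\|_1\le R$.

The formula in [S] uses *node weights*, meaning $w_{ij}=w_j$ on edges, and we allow these to have either sign. We also allow arbitrary nonnegative $w_{ij}$, so that mean aggregation is included. In both cases, for $i\ne j$,

$$c_{ij}=\mathbf m_i^\top\mathbf m_j=(1+\epsilon)(w_{ij}+w_{ji})+o_{ij},\qquad o_{ij}=\sum_{v_l\in N(v_i)\cap N(v_j)}w_{il}w_{jl}\ \ge 0. \tag{1}$$

**Definition 1** (the criterion of [S]). *The embeddings distinguish linked and unlinked pairs if $\mathbf h_i^\top\mathbf h_j>\mathbf h_i^\top\mathbf h_k$ whenever $(v_i,v_j)$ is linked and $(v_i,v_k)$ is unlinked.*

As in [S, Section A.3], scores are taken before activation. They are unchanged by an MLP that preserves inner products, such as $\mathrm{ReLU}(\mathbf W\mathbf h)-\mathrm{ReLU}(-\mathbf W\mathbf h)$ with $\mathbf W$ orthogonal. We make no claim about scores after the single activation $\mathrm{ReLU}(\mathbf W\mathbf h)$. With nonnegative weights and the orthonormal features $\mathbf x_i=-\mathbf W^\top\mathbf e_i$, that map sends every embedding to zero.

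**Definition 2.** *The weights are admissible if*

$$w_{ij}+w_{ji}\ge2\quad\text{for every linked pair }(v_i,v_j),\tag{W1}$$

$$o_{ik}\le s\quad\text{for every unlinked pair }(v_i,v_k).\tag{W2}$$

Both conditions are used without comment in [S, Section A.11]. The calculation for a linked pair replaces $(1+\epsilon)(w_i+w_j)$ by $2(1+\epsilon)$, which is a valid lower bound exactly under (W1). The calculation for an unlinked pair bounds the common-neighbor term by a probability times $\|\mathbf w\|_1$, and then by $\|\mathbf w\|_1$, which is (W2).

Unit weights are admissible on every graph. If $s$ is the norm of the whole vector of node weights, then (W1) forces $s\ge2$.

### A.4 Proof of Proposition 1

**Proposition 1.** *For $\delta$-orthogonal features and any weights, every pair satisfies*

$$|\mathbf h_i^\top\mathbf h_j-c_{ij}|\le\delta\,(R^2-c_{ij}).$$

*Proof.* In $\mathbf h_i^\top\mathbf h_j=\sum_{p,q}m_{ip}m_{jq}\,\mathbf x_p^\top\mathbf x_q$, the terms with $p=q$ sum to $c_{ij}$. The others have total absolute value at most

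$$\delta\Big(\|\mathbf m_i\|_1\|\mathbf m_j\|_1-\sum_p|m_{ip}m_{jp}|\Big)\le\delta(R^2-c_{ij}).\qquad\square$$

### A.5 Proof of Theorem 1

**Theorem 1.** *Let the weights be admissible with $s\ge2$. If $\epsilon=\frac s2$ and $\delta<\frac4{13s^2}$, then GRNN distinguishes linked and unlinked pairs for all $\delta$-orthogonal features. More precisely,*

$$(v_i,v_j)\in E\iff\mathbf h_i^\top\mathbf h_j>1+s+\delta .$$

*Proof.* By (1) and admissibility, $c_{ij}\ge2+s$ for linked pairs and $c_{ij}\le s$ for unlinked pairs. Put $\gamma=1-\delta(R^2-1-s)$. Since $\delta<1$, Proposition 1 gives

$$\begin{aligned}
\text{linked:}\quad&\mathbf h_i^\top\mathbf h_j\ge(1+\delta)(2+s)-\delta R^2=(1+s+\delta)+\gamma,\\
\text{unlinked:}\quad&\mathbf h_i^\top\mathbf h_j\le(1-\delta)s+\delta R^2=(1+s+\delta)-\gamma.
\end{aligned}\tag{2}$$

Finally $R=1+\frac32s$, so $R^2-1-s=\frac94s^2+2s\le\frac{13}4s^2$ and $\gamma>0$. □

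**Comparison with [S].** The original argument expands a four-part product for linked pairs and again for unlinked pairs. It introduces probabilities $\tau_l,\tau_u$ of common neighborhoods, eliminates them, and ends by comparing expected scores. Here one estimate serves all pairs, no probability is needed, and the conclusion holds for every realization of the features.

The comparison of expected scores follows by averaging. For fixed $s$ and $\delta$ it even suffices that (W1) and (W2) hold on average, since the bounds of Proposition 1 are affine in $c_{ij}$.

The last step in [S] also requires $\delta(1+\frac32s)^2<1$. The hypothesis on $\delta$ guarantees this only for $s\ge(3+\sqrt{13})/2\approx3.30$. Thus Theorem 1 includes the entire range of that calculation. The gain comes from keeping the term $-c_{ij}$ in Proposition 1.

### A.6 Proof of Proposition 2

For the node weights of [S], the remaining range $s<2$ is degenerate. We treat it so that no value of $\|\mathbf w\|_1$ is omitted.

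**Proposition 2.** *For admissible node weights with $s<2$, GRNN distinguishes linked and unlinked pairs if $\epsilon=\frac s2$ and $\delta<\frac4{13s^2}$.*

*Proof.* By (W1), $s\ge1$ and every non-isolated node has weight in $(0,s]$. Let $(v_i,v_j)$ be linked and $(v_i,v_k)$ unlinked. A common neighbor $v_l\ne v_j$ of $v_i$ and $v_k$ would give

$$4\le(w_j+w_i)+(w_l+w_k)=(w_j+w_l)+(w_i+w_k)\le2s,$$

which is impossible.

If $v_j$ is not a common neighbor either, then $c_{ik}=0$. Proposition 1 gives

$$\mathbf h_i^\top(\mathbf h_j-\mathbf h_k)\ge2+s-\delta\big(5s+\tfrac92s^2\big)>3-\tfrac{38}{13}>0.$$

Otherwise $v_j$ and $v_k$ are linked. Since $s\le1+\epsilon$, the nonnegative vectors $\mathbf m_j$ and $\mathbf m_k$ are both at least $w_j$ in coordinate $j$ and at least $w_k$ in coordinate $k$. Hence $\|\mathbf m_j-\mathbf m_k\|_1\le2R-2(w_j+w_k)\le3s-2$. Expanding as in Proposition 1,

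$$\mathbf h_i^\top(\mathbf h_j-\mathbf h_k)\ge c_{ij}-c_{ik}-\delta R(3s-2)\ge2-\tfrac92s^2\delta>0.\qquad\square$$

### A.7 Proof of Corollary 1

**Corollary 1.** *Take weights and $\epsilon$ as in Theorem 1 or Proposition 2, and let $0<\eta<1$. Draw the features independently and uniformly from the unit sphere of $\mathbb R^d$, with $d\ge32s^4\ln(n^2/\eta)$. Then GRNN distinguishes linked and unlinked pairs with probability at least $1-\eta$.*

*Proof.* We use the same cap estimate as [S]. For a uniform unit vector $\mathbf x$, a fixed unit vector $\mathbf y$ and $0\le\delta<1$, it states that $P(\mathbf x^\top\mathbf y\ge\delta)\le e^{-d\delta^2/2}$ (Ball, 1997, Lemma 2.2). A union bound over pairs and signs gives

$$P(\text{the features are not }\delta\text{-orthogonal})\le n^2e^{-d\delta^2/2}.\tag{3}$$

For $\delta=\frac1{4s^2}<\frac4{13s^2}$, the right side is at most $\eta$. □

### A.8 Proof of Corollary 2

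Positive weights that violate (W1) can be compensated by a larger $\epsilon$. Scaling $1+\epsilon$ and all weights by a common positive factor preserves the order of the scores, so we may assume that the weights are at most one.

**Corollary 2.** *Let $0<\mu\le w_{ij}\le1$ on all edges, and take $s\ge2$. The conclusion of Theorem 1 holds if $1+\epsilon=\frac{2+s}{2\mu}$ and $\delta<\frac{4\mu^2}{13s^2}$.*

*Proof.* By (1), we again have $c_{ij}\ge2+s$ for linked pairs and $c_{ij}\le s$ for unlinked pairs, so (2) applies. Since $\mu\le1$ and $s^2-s-1>0$,

$$\mu^2(R^2-1-s)=\big(1+\tfrac s2\big)^2+\mu s(2+s)+\mu^2(s^2-s-1)\le\tfrac94s^2+2s\le\tfrac{13}4s^2.$$

Hence $\gamma>0$. □

### A.9 Proof of Corollary 3

**Corollary 3.** *On every graph, linked and unlinked pairs are distinguished by*

1. *sum aggregation ($w_{ij}=1$), if $\epsilon=\frac D2$ and $\delta<\frac4{13D^2}$;*
2. *mean aggregation ($w_{ij}=1/D_i$), if $\delta<\frac{1+2\epsilon}{2(2+\epsilon)^2D}$.*

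*Proof.* Unit weights are admissible with $s=D$. Part 1 is therefore Theorem 1, or Proposition 2 when $D=1$.

For part 2, take $s=1$. If $(v_i,v_j)$ is linked and $(v_i,v_k)$ is unlinked, (1) gives $c_{ij}\ge(1+\epsilon)(1/D_i+1/D_j)$ and $0\le c_{ik}\le1/D_i$. Thus $c_{ij}-c_{ik}\ge(1+2\epsilon)/D$. By Proposition 1, the two errors sum to at most $2\delta(2+\epsilon)^2$, which is smaller. □

Part 1 contains [S, Theorem 2], which assumes $\delta<1/(4D^2)$. Part 2 at $\epsilon=0$ is [S, Theorem 1]. At $\epsilon=1/2$, it gives the condition $\delta<4/(25D)$ for GRNN with mean aggregation.

### A.10 Proof of Proposition 3

**Proposition 3.** *Under either reading of $\|\mathbf w\|_1$, [S, Theorem 3] is false for unrestricted weights. It remains false if only one of (W1) and (W2) is assumed.*

*Proof.* Give the path $v_1v_2v_3v_4$ the node weights $(t,t,u,t)$, and set $\epsilon=s/2$. The linked pair $(v_2,v_1)$ has $c_{21}=(2+s)t$. The unlinked pair $(v_2,v_4)$ has $c_{24}=u^2$.

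- For $(t,u)=(0.1,1)$, the two readings give $s=1.1$ and $s=1.3$. Condition (W2) holds, but $c_{21}\le0.33<1=c_{24}$.
- For $(t,u)=(1,4)$, they give $s=5$ and $s=7$. Condition (W1) holds, but $c_{21}\le9<16=c_{24}$.

In each case $c_{24}-c_{21}>2R^2/50$. By Proposition 1, the unlinked pair scores higher for all $\delta$-orthogonal features with $\delta\le1/50$, including orthonormal ones. It also scores higher in expectation for random unit features with $E[\mathbf x_p^\top\mathbf x_q]=0$ for $p\ne q$, because the expected scores are then $c_{21}$ and $c_{24}$. □

### A.11 Proof of Proposition 4

One might read [S, Theorem 3] as saying only that *some* weights of a given norm work. That reading fails too.

**Proposition 4.** *For every fixed $s>0$ there are a graph and $\delta$-orthogonal features in some $\mathbb R^d$, with $\delta<\frac4{13s^2}$, such that no embeddings in $\mathbb R^d$ distinguish linked and unlinked pairs.*

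*Proof.* Let $m$ be a power of two and $\mathbf H$ an $m\times m$ Hadamard matrix. Forster (2002) proved that any real matrix $\mathbf B$ with $B_{ij}H_{ij}>0$ for all $i,j$ has rank at least $\sqrt m$.

Form a bipartite graph on $n=2m$ nodes by linking left node $i$ to right node $j$ when $H_{ij}=1$. Suppose that left embeddings $\mathbf h_i$ and right embeddings $\mathbf h'_j$ in $\mathbb R^d$ satisfy Definition 1. Each left node then has a threshold $t_i$ such that $B_{ij}=\mathbf h_i^\top\mathbf h'_j-t_i$ has the sign of $H_{ij}$ for all $j$. Since $\mathbf B$ has rank at most $d+1$, we get $d\ge\sqrt m-1$.

On the other hand, for $\delta=\min(\frac12,\frac1{4s^2})$, inequality (3) provides $\delta$-orthogonal features in dimension $O_s(\log m)$. For large $m$ this is less than $\sqrt m-1$. □

### A.12 Proof of Proposition 5

**Proposition 5.** *Under the other hypotheses of Theorem 1, at $s=2$ and $\delta=\frac4{13s^2}=\frac1{13}$ there need not be a single threshold separating linked from unlinked pairs.*

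*Proof.* Take two disjoint 4-cycles with unit weights, so that $\epsilon=1$ and $R=4$. Let distinct features have inner product $-\frac1{13}$ within the first cycle, $\frac1{13}$ within the second, and $0$ across cycles. With unit diagonal, this symmetric matrix is diagonally dominant, so it is the Gram matrix of unit vectors.

A linked pair in the first cycle scores $4-\frac{16-4}{13}=\frac{40}{13}$. An unlinked pair in the second scores $2+\frac{16-2}{13}=\frac{40}{13}$. □

## B Discussion

### B.1 Message Passing on Nearly Orthogonal Features

The model, the reconstruction criterion and the constants $s/2$ and $4/13$ are due to [S]. So is the idea of letting the self-embedding weight outweigh the common neighbors. We know of no other proof of its Theorem 3.

The closest formulation to ours is that of Qarkaxhija et al. (2024). They write the Gram matrix of propagated features as a path-counting term plus a term caused by feature correlations. Proposition 1 is an entrywise bound on that second term. Bounding off-diagonal Gram entries against $\ell_1$ norms is the familiar coherence argument from sparse approximation (Donoho & Elad, 2003; Tropp, 2004), and we claim no novelty for the technique. Our contribution is to show that one such estimate proves the corrected theorem with its optimal constant and also yields the GCN and GIN theorems.

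Dong et al. (2024) compute the mean and variance of inner products of aggregated random vectors in order to count common neighbors. Wu et al. (2024) bound the error rates of similarity-based edge recovery for linear GNNs on sparse random graphs. Both analyses are probabilistic, whereas Theorem 1 is deterministic.

### B.2 Embedding Dimension

Frankl & Maehara (1988) obtain low-dimensional geometric representations of graphs by starting from a representation with a margin and then reducing its dimension at random. Corollary 1 follows the same principle. The use of sign rank to obstruct graph embeddings, as in Proposition 4, is also established; see Bhattacharjee & Dasgupta (2019). Here it shows that dimension $O(\log n)$ cannot suffice for all graphs, however the aggregation weights are normalized.

## References

[S] The source paper on graph reconstructability, GRNN and NORF. All statements are cited as they appear in its Appendix A.

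K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, 1997.

R. Bhattacharjee and S. Dasgupta. What relations are reliably embeddable in Euclidean space? arXiv:1903.05347, 2019.

K. Dong, Z. Guo and N. V. Chawla. Pure message passing can estimate common neighbor for link prediction. *NeurIPS*, 2024. arXiv:2309.00976.

D. L. Donoho and M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *PNAS* 100, 2003.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65, 2002.

P. Frankl and H. Maehara. The Johnson–Lindenstrauss lemma and the sphericity of some graphs. *Journal of Combinatorial Theory, Series B* 44, 1988.

L. Qarkaxhija, A. E. Wegner and I. Scholtes. Link prediction with untrained message passing layers. arXiv:2406.16687, 2024.

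J. A. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Transactions on Information Theory* 50, 2004.

R. Wu, G. Fang, M. Zhang, Q. Pan, T. Liu and W. Wang. On provable privacy vulnerabilities of graph representations. *NeurIPS*, 2024. arXiv:2402.04033.
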